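# On the Minimax Flaw Rate of Crowdsourced Quality Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Creative microtasks have no unique answers, so a requester who cannot check the solutions herself must pay other workers to inspect them. We determine how reliable such quality control can be when producers and inspectors are both strategic and their shortcuts are unknown to the requester. In our model, workers are risk neutral and do not collude, inspectors do not observe the order in which they are called, and a flaw, once found, is confirmed for free. Suppose that an inspection costs at most $e$, an inspector is paid at most $B$, and a solution is shown to at most $D$ inspectors. With $M$ producers and $o(M)$ validations by the requester, no mechanism that accepts almost all solutions can guarantee a flaw rate below $(1-o(1))\,2e/((D+1)B)$, even at its best equilibrium. We give a mechanism that attains this rate, constant included, at every equilibrium and for every technology obeying three cost assumptions. It requires $B/e\gg\log M$, many tasks per producer and a large pool of inspectors, and its expected number of validations tends to zero. A second mechanism needs only $B\ge 82e$. When $D$ is unrestricted and the pool is a large enough multiple of $M$, it attains the optimal order and keeps the expected number of accepted flaws bounded as $M$ grows.

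## I. Introduction

Microtask crowdsourcing is attractive because it is cheap, and it stays cheap only if the requester rarely checks the work herself. Gao, Chen and Liu [1] made this tension precise. They showed that two common mechanisms have costs bounded from below, and that assigning training tasks after poor performance removes these bounds.

They also observed that majority voting and gold standard tasks do not apply to creative tasks, which have many acceptable answers. Here the requester needs a quality control group, consisting either of experts or of other workers. Their analysis treats this group as a device with a fixed price and error probability. But inspectors drawn from the crowd are as strategic as the producers they inspect. The better the producers behave, the less an inspector gains by looking.

The usual remedy is to plant flaws and reward their discovery. This works if planted flaws resemble real ones. However, a requester seldom knows which shortcuts are open to her workers. Inspectors may run a cheap check that catches only the planted kind, and producers may move to whatever kind is overlooked. We therefore ask the following question: with bounded payments and very little validation, what quality can a requester guarantee without knowing how flaws are made or found?

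We answer it for risk-neutral, non-colluding workers who see only what the requester sends them, and for flaws that are hard to find but easy to confirm, such as a failing test or a false citation. Let $e$ bound the cost of an inspection and $B$ the payment to an inspector, and let each solution be shown to at most $D$ inspectors. The answer is

$$\varepsilon^*=\frac{2e}{(D+1)B}. \tag{1}$$

We first show that $\varepsilon^*$ is a floor. If the requester accepts almost all solutions and makes $o(M)$ validations for $M$ producers, then in some technology every equilibrium of every mechanism has flaw rate at least $(1-o(1))\varepsilon^*$ (Theorem 1).

We then reach the floor by quality-aware training of inspectors, in which discovered flaws become training tasks for other inspectors. Suppose that $B/e\gg\log M$, that producers have many tasks, and that the number of inspectors exceeds $D$ by a large multiple of $M$. Then the flaw rate is at most $(1+o(1))\varepsilon^*$ in every technology of our model and at every equilibrium (Theorem 2 and Corollary 1). The expected number of validations tends to zero, and the cost per task approaches the producers' wage, which may be any price above the cost of careful work.

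Finally, we treat rewards that do not grow with the job. With $B\ge82e$, no limit on $D$, a sufficiently large fixed workload per producer, and a pool of $n$ inspectors that is a large enough multiple of $M$, the optimal flaw rate is $\Theta(e/(nB))$ (Theorem 3 and Corollary 2). A job of any size then contains only boundedly many accepted flaws in expectation.

Section II reviews related work and Section III gives the model. Section IV proves the lower bounds. Sections V and VI present the two mechanisms, and Section VII concludes.

## II. Related Work

For tasks with objective answers, de Alfaro et al. [2] and Goel and Faltings [3] showed that a constant amount of ground truth can discipline a large crowd. Gao, Wright and Leyton-Brown [4] showed how cheap signals undermine anonymous peer comparison. These works compare different workers' answers to one task, which says little when the task is creative.

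The reluctance to search for rare faults is familiar from inspection games [5], the verifier's dilemma [6] and human oversight of AI [7]. Rahman [8] overcame it by secretly instructing a worker to misbehave. Forced errors and artificial bugs play a similar role in [9]–[11]. The closest work is that of Yin, Su and Li [12]. They prove that accuracy-based payments must diverge as errors become rare, and they restore effort with sentinel tasks. They also suggest past errors as a source of sentinels, so the idea of reusing real flaws is not ours. In their model, errors are exogenous, effort is one-dimensional and sentinels are available on demand. In ours, producers choose their flaws, inspectors choose which flaws to look for, and every test item must first be discovered in equilibrium.

Our random levels follow the contagion arguments of Rubinstein [13] and of work on unique implementation [14], [15]. Mixing unprofitable assignments with profitable ones, at a growing rate, comes from incentivized exploration [16]. The potential in Proposition 4 adapts the two-step Lyapunov function used for symmetric networks by Goles and Olivos [17] and Poljak and Sůra [18]. We know of no earlier determination of the minimax flaw rate.

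## III. The Model

There is one requester, $M$ producers and a separate pool of $n$ inspectors. Each producer has $m$ tasks, and $N=Mm$. Every solution is either acceptable or flawed.

**Worker Model.** A producer chooses a production method for each task, after which his solutions are drawn independently. A method has a nonnegative cost and a distribution over solutions. Its quality $q$ is the probability of an acceptable solution.

An inspector who receives a batch of solutions chooses an inspection method. This is a complete procedure, which may adapt to whatever he notices. It has a nonnegative cost and finds flaws in some of the flawed solutions, and both may depend on the solutions in any way. He may report or withhold a flaw that he has found, but cannot report one that he has not. Reports are confirmed at no cost. Workers act independently and maximize expected payment minus cost.

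A *technology* specifies every worker's methods and what each party observes about a solution. The workers know it. The requester knows only constants $\kappa\ge c>0$ and $e>0$ such that:

1. Each task has a *careful* method of quality $1$ and cost at most $c$.
2. A method of quality $q$ is cheaper than the careful method by at most $\kappa(1-q)$.
3. Inspection costs at most $e$ per solution, and every inspector has a *thorough* method that finds a flaw in every flawed solution.

The convex cost $c(q)$ of [1] satisfies the first two assumptions with $c=c(1)$ and $\kappa=\max\{c(1),c'(1)\}$. In general, workers may differ, flaws may be of many kinds, and solutions may carry marks that only workers recognize.

**Mechanism Choice.** The requester commits to a mechanism. She calls workers one at a time, each at most once, and sends each a private message. A producer then solves his tasks, while an inspector receives a batch of distinct submitted solutions. The worker may reply. He observes nothing else, and in particular not his position in the order. At any time the requester may *validate* a submitted solution at cost $d$ and learn whether it is flawed. All her decisions may be random and adaptive. She cannot write solutions herself, but she may secretly ask producers for flawed ones.

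Finally, she accepts some solutions and makes payments. A producer receives an amount in $[0,rm]$, where $r>c$ is the wage per task. An inspector receives an amount in $[0,B]$, where $B>e$. Each solution may be shown to at most $D$ inspectors, since heavily reused items tend to leak [19]. Taking $D=n$ removes this limit.

Solutions, observations, messages and the number of steps are finite. Method sets are compact, and costs and probabilities are continuous on them. A mixed Nash equilibrium therefore exists [20].

**Definition 1 (Performance).** At an equilibrium, the *yield* $\alpha$ is the expected number of accepted solutions divided by $N$. The *flaw rate* $\varepsilon$ is the expected number of accepted flawed solutions divided by $N$. We write $g$ for the expected number of validations and $C$ for the requester's expected expenditure per task.

**Definition 2 (Scalability).** A sequence of mechanisms with $M\to\infty$ is *scalable* if $\alpha\to1$ and $g/M\to0$, uniformly over technologies and equilibria. Its *worst-case flaw rate* is the supremum of $\varepsilon$ over technologies and equilibria.

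## IV. Limits of Incentive Mechanisms

Both lower bounds use a technology $\mathcal T(\phi,h)$ in which flawed and acceptable solutions look alike, even to their authors. Each task has a careful method of cost $c$ and a *hasty* method of cost $(1-\phi)c$ and quality $1-\phi$. For each solution in his batch, an inspector chooses a *diligence* $y\in[0,1]$. He pays $h(y)$ and, if the solution is flawed, finds the flaw independently with probability $y$. The function $h$ increases from $h(0)=0$ to $h(1)=e$, so the three assumptions hold.

### A. Mechanisms Without Validation

**Proposition 1.** *There is a technology in which every mechanism that never validates has an equilibrium with $\varepsilon=\alpha e/B$.*

*Proof:* Take $\phi=e/B$ and $h(y)=ey$. Restrict producers to hasty methods and inspectors to zero diligence. The remaining game of replies is finite and has an equilibrium. In it, play is independent of the flaws, so $\varepsilon=\alpha\phi$.

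Now lift the restriction. Careful production costs more and changes nothing that is observed. An inspector who uses total diligence $y$ pays $ey$ and finds something with probability at most $\phi y$. This raises his expected payment by at most $B\phi y=ey$. Hence no deviation is profitable. ∎

Without validation, showing a solution to more inspectors therefore guarantees nothing.

### B. Mechanisms With Few Validations

**Theorem 1.** *For every $\eta\in(0,1)$, there is a technology in which every equilibrium of every mechanism satisfies*

$$\varepsilon\ge(1-\eta)\Big(\alpha-\frac{2rg}{\eta cM}\Big)\varepsilon^*. \tag{2}$$

*Proof:* Let $\theta=1-\eta$, $\phi=\theta\varepsilon^*$ and

$$h(y)=B\varepsilon^*\Big(y+\frac{D-1}{2}\,y^2\Big),$$

so that $h(1)=e$. Regard a validation as an inspection of diligence $1$. Call a solution *exposed* once anyone has found its flaw, whether or not it was reported.

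Let the *record* consist of all choices, messages and findings so far. Decisions depend on the flaws only through the record. Given the record, an unexposed hasty solution that has been inspected with diligences $y_1,y_2,\dots$ is thus flawed with probability $\phi\rho/(1-\phi+\phi\rho)$, where $\rho=\prod_l(1-y_l)$. This probability lies in the interval

$$\Big[\phi\Big(1-\sum_l y_l\Big),\ \phi\Big]. \tag{3}$$

We first bound the expected total diligence $Y$ of the inspectors. By (3), in expectation at most $\phi Y$ solutions are first exposed by inspectors, and at most $\phi g$ by the requester. Afterwards, such a solution can be shown to at most $D-1$ or $D$ inspectors, respectively. The expected number $\Lambda$ of showings of already exposed solutions therefore satisfies

$$\Lambda\le\phi\big((D-1)Y+Dg\big). \tag{4}$$

Consider an inspector at an information set of positive probability, and a solution in his batch. Let $p$ be the conditional probability that it is already exposed. It is flawed with probability at most $p+\phi$. Suppose an optimal plan gives it diligence $y>0$. Lowering $y$ by $\delta$, with the same reply rule, changes his findings with probability at most $\delta(p+\phi)$. Since his payment lies in $[0,B]$, optimality requires $h'(y)\le B(p+\phi)$. Hence

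$$p\ge\varepsilon^*\big(1-\theta+(D-1)y\big)\ge\varepsilon^*(D-\theta)y.$$

The outer inequality also holds when $y=0$. Summing over all showings gives $\Lambda\ge\varepsilon^*(D-\theta)Y$. Together with (4), this yields $D(1-\theta)Y\le\theta Dg$, that is,

$$Y+g\le g/\eta. \tag{5}$$

Next, let a producer replace every careful method by the hasty one, keeping his reply. He saves $c\phi$ per replacement. Couple this play with the equilibrium play, drawing the new flaws independently. The two plays coincide unless a new flaw is found. That event has probability at most $\phi$ times the expected diligence spent on his solutions in equilibrium, and it costs him at most $rm$. Summing over producers, the expected number of careful solutions is at most $rm(Y+g)/c$.

Finally, apply the lower end of (3) to the accepted hasty solutions. It holds trivially for the exposed ones. We obtain

$$N\varepsilon\ge\phi\Big(N\alpha-\frac{rm}{c}(Y+g)-(Y+g)\Big).$$

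Since $rm\ge c$, (2) follows from (5). ∎

For a scalable mechanism, one inspector per solution thus leaves a flaw rate of about $e/B$, and a panel of three can at best halve it. Secret instructions to producers, appeals and adaptive sampling are all covered by the bound.

## V. Reaching the Limit By Quality-Aware Inspector Training

We now describe a mechanism $\mathcal M_q$ with integer parameters $K,L\ge1$ and a real parameter $G>1$. Let $S=KM$, and assume

$$m\ge2K,\qquad n\ge2S+D. \tag{6}$$

Put $Q=\lfloor(n-S)/D\rfloor$, so that $QD\ge S$. Let $\pi_0,\dots,\pi_L$ be probabilities with $\pi_k$ proportional to $G^k$. After all producers have submitted, $\mathcal M_q$ takes three steps.

1. **Screening.** Draw $K$ solutions of each producer uniformly without replacement, filling $S$ *slots*. Assign distinct uniformly random inspectors to the slots as *screeners*, and call the other inspectors *idle*. Each slot independently receives *level* $k$ with probability $\pi_k$. If $k\ge1$, the screener is shown the solution and the number $k$. If $k=0$, the requester validates the solution in his place, and a flaw counts as a report.
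2. **Training.** Select $Q$ of the reported solutions uniformly at random, or all of them if there are fewer. Give them disjoint, uniformly random groups of $D-1$ idle inspectors. A selected solution of level $k<L$ is shown to every member of its group with the number $k+1$.
3. **Payment.** A called inspector receives $B$ if he reports a flaw and $e$ otherwise. A producer with no reported solution receives $rm$ and has all his solutions accepted. Any other producer is unpaid, and his solutions are rejected.

An inspector sees one solution and one number, and is not told whether he is screening or training. Careful producers and thorough inspectors never lose money, so participation is voluntary.

Fix a technology and an equilibrium. Let $X$ be the number of screening reports. Choose a slot uniformly at random, and let $Z$ be its solution and $j$ its screener. Let $F$ indicate that $Z$ is flawed, and let $X_-$ count the reports from the other slots. If $Z$ is reported, it is selected with probability

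$$W=\min\{1,\ Q/(1+X_-)\}.$$

Let $\mathcal E$ be the event that no other slot of the same producer yields a report, and define

$$\varphi=\mathbb E F,\qquad \psi=\Pr(F=1,\ \mathcal E),\qquad H=\mathbb E[WF],\qquad \gamma=\frac{\kappa r}{K(r-c)^2}.$$

For an inspector $i$ and a level $k\ge1$, let $t_{i,k}$ be the probability that he reports $Z$ when shown it with the number $k$, and let $a_{i,k}$ be his expected cost. Both are functions of $Z$. Level $0$ denotes thorough inspection with full reporting. Thus $0\le t_{i,k}\le t_{i,0}=F$ and $0\le a_{i,k}\le e$.

We begin with the producers. In equilibrium, they leave only flaws that screeners usually miss.

**Proposition 2.** *Under (6), $\varepsilon\le\psi$ and $\mathbb EX\le\gamma S\psi$.*

*Proof:* Fix a producer and an optimal pure plan of his. Let $f_\tau$ be the flaw probability of his task $\tau$, and let $f$ be its average. Let $X'$ count the reports from his slots, and put $\lambda=\mathbb EX'$.

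Given the sampled tasks and the screeners, his slots are independent. Since both are sampled without replacement,

$$\mathbb E[X'(X'-1)]\le\frac{K-1}{K}\cdot\frac{mn}{(m-1)(n-1)}\,\lambda^2\le\lambda^2,$$

where we used $m,n\ge2K$. The Cauchy–Schwarz inequality gives $\Pr(X'>0)\ge\lambda/(1+\lambda)$. Working carefully would secure $rm$ at an extra cost of at most $m\min\{c,\kappa f\}$. Therefore

$$\frac{\lambda}{1+\lambda}\le\Pr(X'>0)\le\frac{\min\{c,\kappa f\}}{r}. \tag{7}$$

It follows that $1+\lambda\le r/(r-c)$, and hence $\lambda\le\kappa f/(r-c)$. Averaging over plans and summing over producers gives $\mathbb EX\le M\kappa\varphi/(r-c)$.

Let $v_\tau$ be the probability that $K-1$ slots, filled uniformly from his tasks other than $\tau$, yield no report. Then $\psi$ is the average of $f_\tau v_\tau$ over producers, plans and tasks. The first $K-1$ sampled tasks other than $\tau$ form exactly such a sample, independently of the solution to $\tau$. So that solution is flawed and accepted with probability at most $f_\tau v_\tau$, which gives $\varepsilon\le\psi$.

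For the same reason, $v_\tau\ge\Pr(X'=0)\ge1-c/r$ by (7). Thus $\varphi\le r\psi/(r-c)$, and the bound on $\mathbb EX$ follows. ∎

The next proposition accounts for the limited supply of idle inspectors.

**Proposition 3.** *Under (6), the number $\omega=Q/(Q+2\,\mathbb EX)$ satisfies*

$$H\ge\omega\psi,\qquad \sum_{k=0}^L\pi_k\,\mathbb E[Wt_{j,k}]\le3\gamma\omega\psi,\qquad 1-\omega\le2\gamma D\omega\psi. \tag{8}$$

*Proof:* Condition on the solutions, screeners, levels and reports in the $K$ slots of the producer of $Z$. The screener of any other slot is uniform on the remaining $n-K$ inspectors. The report probability of that slot therefore grows by a factor of at most $n/(n-K)\le2$. On $\mathcal E$, the conditional mean of $X_-$ is thus at most $2\,\mathbb EX$. Since $W\ge Q/(Q+X_-)$, Jensen's inequality gives the first claim.

The sum in the second claim, multiplied by $S$, is the expected number of selected solutions. This is at most $\min\{\mathbb EX,Q\}\le3\omega\,\mathbb EX$. Finally, $1-\omega=2\omega\,\mathbb EX/Q$. The last two claims now follow from Proposition 2 and $S\le QD$. ∎

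The main difficulty lies with the inspectors. Each level is trained only on flaws found by the level below, so each might abandon a further kind of flaw until nothing is caught. We rule this out with a potential that almost never decreases from one level to the next.

Let $i$ be a uniformly random idle inspector. Write $b=B-e$ and $\beta=(D-1)/G$, and let level $-1$ mean level $0$. Define

$$A_k=\mathbb E[bt_{j,k}-a_{j,k}],\qquad \Phi_k=A_k+A_{k-1}+\beta b\,\mathbb E[Wt_{i,k}t_{j,k-1}].$$

**Proposition 4.** *In $\mathcal M_q$, under (6), $\Phi_k\ge\Phi_{k-1}-\beta eH$ for $1\le k\le L$.*

*Proof:* An inspector is called at most once, so his strategy does not affect what he is shown. Consider the unilateral deviation in which he responds to the number $k$ with his level-$l$ behavior. Summed over inspectors, the utility from these calls, net of the flat fee $e$, is

$$S\pi_kA_l+S\pi_{k-1}(D-1)\,\mathbb E\big[Wt_{j,k-1}(bt_{i,l}-a_{i,l})\big]. \tag{9}$$

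The first term comes from screening and the second from training. In equilibrium, (9) is maximized at $l=k$. Compare this with $l=k-2$ and divide by $S\pi_k$. Since $0\le a_{i,l}\le e$ and $t_{j,k-1}\le F$,

$$A_k+\beta b\,\mathbb E[Wt_{j,k-1}t_{i,k}]\ge A_{k-2}+\beta b\,\mathbb E[Wt_{j,k-1}t_{i,k-2}]-\beta eH.$$

Given $Z$ and everything in the other slots, $W$ is fixed, and $(i,j)$ is a uniform ordered pair of distinct inspectors not assigned to those slots. We may therefore exchange $i$ and $j$ on the right. Adding $A_{k-1}$ to both sides completes the proof. ∎

The potential pays for inspection twice. It collects the reward twice for screening and about $D-1$ times for training. This is the origin of the ratio $2/(D+1)$ in (1).

**Theorem 2.** *Let $0<\eta\le1/8$ and $G=1+\eta$. Suppose that (6) holds and that*

$$K\ge\frac{6\kappa r}{\eta^2(r-c)^2},\qquad (L+1)e\le\eta B.$$

*Then, for every technology and every equilibrium of $\mathcal M_q$,*

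$$\varepsilon\le\psi\le(1+8\eta)\,\varepsilon^*.$$

*Proof:* We have $\Phi_0\ge2b\varphi-2e+\beta bH$. Proposition 4, together with $\varphi\ge\psi$ and $H\ge\omega\psi$, gives

$$\Phi_L\ge2b\psi-2e+\beta(b-Le)\,\omega\psi. \tag{10}$$

On the other hand, $\gamma\le\eta^2/6$ and $\pi_L\ge\pi_{L-1}\ge\eta/G^2\ge\eta/2$. Since $\mathbb EX=S\sum_k\pi_k\mathbb Et_{j,k}$, Propositions 2 and 3 imply

$$\mathbb E[t_{j,L}+t_{j,L-1}]\le\eta\psi/3,\qquad \mathbb E[Wt_{j,L}]\le\eta\omega\psi.$$

Dropping the costs from $\Phi_L$ and exchanging $i$ and $j$, we get

$$\Phi_L\le b\eta\psi/3+\beta b\eta\omega\psi. \tag{11}$$

Now $B\ge b\ge b-Le\ge(1-\eta)B$ and $\beta\ge(1-\eta)(D-1)$. Combining (10) and (11) therefore yields

$$2e\ge(1-2\eta)B\,(2\psi+\beta\omega\psi)\ge(1-3\eta)B(D+1)\,\omega\psi.$$

Thus $\omega\psi\le\varepsilon^*/(1-3\eta)$. Since $D\varepsilon^*\le2e/B\le\eta$, the last inequality in (8) gives $1-\omega\le\eta$. Hence $\psi\le\varepsilon^*/(1-4\eta)\le(1+8\eta)\varepsilon^*$. ∎

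The theorem does not claim that inspectors are thorough. It shows that they cannot miss most flaws once flaws are noticeably more frequent than $\varepsilon^*$, and by Proposition 2 this is enough to stop the producers.

### A. Mechanism Cost

The requester validates only at level $0$. At most $X$ producers are rejected, and the inspectors receive at most $Se+DBX$ in total. Proposition 2 therefore gives

$$g\le KMG^{-L},\qquad \alpha\ge1-\frac{\kappa r\psi}{(r-c)^2},\qquad C\le r+\frac{K(e+\gamma DB\psi)}{m}+\frac{gd}{N}. \tag{12}$$

Under the conditions of Theorem 2, the middle term of the last bound is at most $2Ke/m$.

### B. The Minimax Flaw Rate

**Corollary 1.** *Fix $c,\kappa,e,d$ and $r>c$. Let $M\to\infty$, $m\to\infty$, $B/\log M\to\infty$ and $(n-D)/M\to\infty$, with $D\ge1$ otherwise arbitrary. The smallest worst-case flaw rate of a scalable sequence of mechanisms is*

$$(1+o(1))\,\frac{2e}{(D+1)B}.$$

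*It is attained by $\mathcal M_q$ with $g\to0$ and $C\le r+o(1)$.*

*Proof:* Fix $\eta$, take the least admissible $K$, and set $L=\lfloor\eta B/e\rfloor-1$. The conditions of Theorem 2 eventually hold. Since $L/\log M\to\infty$ and $\varepsilon^*\to0$, (12) gives $g\to0$, $\alpha\to1$ and $C\le r+o(1)$. Letting $\eta\to0$ sufficiently slowly proves the upper bound. The lower bound follows from Theorem 1 in the same way. ∎

In this regime, validation has a sharp effect at both ends of its range. With none, the worst-case flaw rate is at least about $e/B$ by Proposition 1. A vanishing amount lowers it to $\varepsilon^*$, and increasing that amount to $o(M)$ brings no first-order gain. With $O(M)$ validations, flaws can be removed entirely. Indeed, if the requester screens every slot herself and $\gamma<1$, Proposition 2 gives $S\varphi\le\gamma S\varphi$, so $\varphi=0$.

## VI. Inspector Training With Small Rewards

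Theorem 2 needs $B$ to grow with the number of levels, because the potential may lose $\beta eH$ at each one. We now avoid this accumulation when $D$ is large. We arrange that, within a long block of levels, the set of flaws used for training can only shrink.

The mechanism $\mathcal M_p$ has integer parameters $K,u,J\ge1$. Set $G=2$, $L=uJ$, $T=32L$ and $D'=\lceil D/2\rceil$, and write $k^\circ=J\lfloor k/J\rfloor$. Screening, selection and payment are as in $\mathcal M_q$. A selected solution of level $k<L$ is handled as follows, using its group in random order.

1. Form disjoint *panels* of $T$ inspectors, one for each level $l=k^\circ,\dots,k$. The screener, with his report, is one member of the level-$k$ panel. The other members of the level-$l$ panel are shown the solution with the number $l$. A level-$0$ panel is not called and is deemed to report unanimously.
2. A panel *passes* if at least $T/2$ of its members report. Suppose that all panels pass and that the level-$k$ panel has $R$ reports. Then, with probability $T/(2R)$, the solution is shown to $D'$ further inspectors with the number $k+1$.

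Propositions 2 and 3 concern only screening, selection and the producers' payments, so they remain valid. So does (12).

**Theorem 3.** *Suppose that (6) holds and that*

$$K\ge\frac{96\kappa r}{(r-c)^2},\qquad B\ge41ue,\qquad D\ge2^{J+14}L^2.$$

*Then, for every technology and every equilibrium of $\mathcal M_p$,*

$$\varepsilon\le\psi\le\frac{86ue}{DB},\qquad g\le KM\,2^{-uJ},\qquad C\le r+\frac{(u+1)Ke}{m}+\frac{gd}{N}.$$

*Proof:* A solution is shown to at most $JT+D'\le D$ inspectors, so the mechanism is feasible.

Given $Z$ and everything in the other slots, let $U$ be the set of inspectors not assigned to those slots. Note that $|U|>D$. For the analysis, draw uniformly from $U$ disjoint panels $P_0,\dots,P_L$ of size $T$ and one further inspector $i$. Let each member of $P_l$ apply his level-$l$ behavior to $Z$. Let $I_k$ indicate that $P_{k^\circ},\dots,P_k$ all pass. Then $I_k\le F$, and $P_0$ passes exactly when $F=1$.

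We first derive the equilibrium condition for a level $k\ge1$. Maximizing utility amounts to minimizing the loss

$$\ell_{i,l}=b(F-t_{i,l})+a_{i,l}\in[0,B],$$

and thorough inspection has $\ell_{i,0}\le e$. Calls with the number $k$ are of three kinds. We sum over inspectors the loss from unilaterally responding to them with level-$l$ behavior.

- Screening calls contribute $2S\pi_{k-1}\mathbb E\ell_{j,l}$.
- Calls in step 2 arise from slots of level $k-1$. The screener is distributed as a uniformly random member of $P_{k-1}$. Given that this panel has $R$ reports, he is among the reporters with probability $R/T$. Multiplying by $T/(2R)$ leaves $1/2$. These calls therefore contribute $S\pi_{k-1}(D'/2)\,\mathbb E[WI_{k-1}\ell_{i,l}]$.
- Panel calls arise only from slots of levels $k,\dots,k+J-1$. Their expected number is at most $S\pi_{k-1}2^{J+1}TH$, and a deviation changes the loss in each by at most $B$.

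Dividing by $S\pi_{k-1}D'/2$, we obtain

$$V_k(k)\le V_k(l)+\delta\quad\text{for all }l, \tag{13}$$

where

$$V_k(l)=\frac4{D'}\,\mathbb E\ell_{j,l}+\mathbb E[WI_{k-1}\ell_{i,l}],\qquad \delta=\frac{2^{J+2}TBH}{D'}.$$

Next, let $\Delta_k$ indicate that $I_{k-1}=1$ and $P_k$ fails. Consider a block of levels $k_0+1,\dots,k_0+J$, where $J$ divides $k_0$. At its first level, (13) with $l=0$ gives

$$V_{k_0+1}(k_0+1)\le4e/D'+eH+\delta.$$

For $k_0<k<k_0+J$ we have $I_k=I_{k-1}-\Delta_k$. Applying (13) at level $k+1$ with $l=k$ gives

$$V_{k+1}(k+1)\le V_k(k)-\mathbb E[W\Delta_k\ell_{i,k}]+\delta.$$

At the last level of the block, $\mathbb E[W\Delta_k\ell_{i,k}]\le V_k(k)$. Telescoping within each block and summing over the $u$ blocks yields

$$\sum_{k=1}^L\mathbb E[W\Delta_k\ell_{i,k}]\le\frac{4ue}{D'}+ueH+L\delta. \tag{14}$$

We now show that a failed panel usually signals a large loss. Condition further on $P_0,\dots,P_{k-1}$ and their reports, and suppose that $I_{k-1}=1$. At least $D-LT\ge20T$ inspectors of $U$ remain. Draw a level-$k$ verdict on $Z$ for each of them, and let $p$ be the fraction who report. Only then draw $P_k$ and $i$.

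If $p\ge3/4$, the number of reports in $P_k$ has mean at least $3T/4$ and variance at most $T/4$. By Chebyshev's inequality, $P_k$ fails with probability at most $4/T$. If $p<3/4$, then whatever $P_k$ is, $i$ does not report with probability at least $1/4-1/20=1/5$. Consequently,

$$\mathbb E[W\Delta_k]\le\frac{4H}{T}+\frac5b\,\mathbb E[W\Delta_k\ell_{i,k}]. \tag{15}$$

Finally, if $F=1$, then either $P_L$ passes or the first failing panel $P_k$ has $\Delta_k=1$. By Markov's inequality, (8) and $\pi_L\ge1/2$,

$$\mathbb E\big[W\mathbf 1\{P_L\text{ passes}\}\big]\le2\,\mathbb E[Wt_{j,L}]\le12\gamma H.$$

Combining this with (14) and (15), we have

$$H\le12\gamma H+\frac{4L}{T}H+\frac{5ue}{b}H+\frac{5L\delta}{b}+\frac{20ue}{bD'}.$$

The hypotheses give $\gamma\le1/96$ and $b\ge40B/41\ge40ue$. They also give $5L\delta/b\le1312\cdot2^JL^2H/D\le H/8$. Each of the first four terms is therefore at most $H/8$, and

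$$\omega\psi\le H\le\frac{82ue}{DB}.$$

By (8), $1-\omega\le164\gamma ue/B\le1/24$. Hence $\psi\le86ue/(DB)$. The remaining claims follow from Proposition 2 and (12). ∎

**Corollary 2.** *Fix $c,\kappa,e,d$, a wage $r>c$ and a reward $B\ge82e$. Let $K=\lceil96\kappa r/(r-c)^2\rceil$, and fix $m\ge2K$. Let $M\to\infty$ with $n\ge4KM$ and $D=n$. The smallest worst-case flaw rate of a scalable sequence of mechanisms is $\Theta(e/(nB))$. It is attained with $g\to0$ and $C\le r+3Ke/m+o(1)$. For large $M$, the whole job then contains at most $86me/(KB)$ accepted flawed solutions in expectation.*

*Proof:* Run $\mathcal M_p$ with $D_0=\lfloor n/2\rfloor\ge2KM$ in place of $D$, with $u=2$ and $J=\lfloor\frac23\log_2D_0\rfloor$. The conditions of Theorem 3 hold for large $M$. They give $\varepsilon\le\psi\le172e/(D_0B)$ and $g\le2D_0^{-1/3}$, and $\alpha\to1$ by (12). Multiplying the flaw rate by $N=Mm$ gives the last claim. The lower bound is Theorem 1. ∎

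Every payment in Corollary 2 is bounded by a constant. Under the same caps, Theorem 1 shows that a scalable mechanism with bounded $D$ accepts $\Omega(N)$ flawed solutions in the worst case. Proposition 1 shows the same for a scalable mechanism that never validates.

## VII. Conclusions

We have studied quality control by strategic inspectors when the requester does not know how flaws are made or found. For large jobs and pools, and rewards that are large compared with $e\log M$, the minimax flaw rate is asymptotically $2e/((D+1)B)$. The lower bound holds at the best equilibrium of any scalable mechanism, and quality-aware inspector training matches it at the worst. With constant rewards and no limit on how often a solution is shown, a second mechanism attains the optimal order.

We have not determined the leading constant for bounded $B/e$, and we have neither optimized our numerical constants nor tested the mechanisms experimentally. Colluding workers and flaws that cannot be cheaply confirmed remain outside the model.
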